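\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\widehat K}
\newcommand{\N}{\widehat D}
\newcommand{\C}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\two}{\Vdash^{\mathcal F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Embedding of Three- into Two-valued\\
Semantics for Impure Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impure simplicial complexes model distributed systems in which agents may crash.
Van Ditmarsch, Kuznets, and Randrianomentsoa embedded a three-valued epistemic
semantics on the facets of such complexes into a two-valued one, using one
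translation for definability and another for truth. We give a shorter proof of
their theorem, for the same language, models, and translations. The translations
and the three-valued semantics are one construction on pairs, applied to formulas
and to sets of facets respectively. Hence only atoms need to be checked, and the
case analysis on connectives disappears. We also shorten the proofs of two
consequences: the reduction of three-valued validity, on facets or on all faces,
to two-valued validity on facets, and the characterization of pure models.
\end{abstract}

\section{Introduction}

In a simplicial model, a vertex is a local state of an agent, and a maximal
simplex, or facet, is a global state. An agent with no vertex in a facet is dead
there. One can leave statements about its local state and knowledge undefined, or
one can insist that every statement be true or false. The main theorem of van
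Ditmarsch, Kuznets, and Randrianomentsoa \cite[Theorem~18]{DKR} shows that the
second approach can simulate the first. Each formula $\phi$ has translations
$\phi^{\bowtie}$ and $\phi^\sharp$ that hold, in the two-valued sense, in exactly
those facets where $\phi$ is defined and true respectively.

\emph{This note proves their theorem by comparing two homomorphisms on atoms.}

\paragraph*{Survey of the literature}
The three-valued semantics originates in \cite{DK}, and the two-valued one is a
variant of that in \cite{GLR}. The only earlier proof of the embedding known to
us is the mutual induction in \cite{DKR}. Later work \cite{BDKR} describes
definability by labeled trees in order to study bisimulation. General
translations of finitely-valued into classical modal logic are due to Thomason
\cite{Tho} and to Badia, Caicedo, and Noguera \cite{BCN}. The translation in
\cite{BCN} has a fresh atom for each original atom and each truth value, and it
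too is verified by induction.

Our tools are standard. Building an algebra on pairs goes back to Kalman
\cite{Kal}, and such twist structures were used for modal logic by Odintsov and
Wansing \cite{OW}. The propositional part of the three-valued semantics is weak
Kleene logic, whose values have long been coded by two bits \cite{Her}; see
\cite{WST} for modal versions. Algebras for weak Kleene logics with different
modalities are studied in \cite{BVZ}. Moraschini \cite{Mor} develops the general
connection between translations into tuples of formulas and algebras of tuples.
Verifying a translation by a commuting square of homomorphisms is familiar from
compiler correctness \cite{Morris}. We borrow these ideas, but our proofs rely on
no cited result.

\paragraph*{Informal example}
As in \cite[Example~5]{DKR}, take two facets that share only their $a$-vertex: an
edge $X$ for agents $a,b$ and a triangle $Y$ for agents $a,b,c$, with the atom
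$p_c$ true in $Y$. Describe a formula by a pair $(d,t)$ saying where it is defined
and where it is true. Negation turns $(d,t)$ into $(d,d\land\neg t)$, and the
modality $\M_a$, read `$a$ considers it possible that', acts on both coordinates.
Knowledge, $K_a=\neg\M_a\neg$, therefore turns $(d,t)$ into
\[
\bigl(\M_a d,\ \M_a d\land\neg\M_a(d\land\neg t)\bigr).
\]
If we insert the \emph{sets} $d=t=\{Y\}$ that describe $p_c$, we find that
$K_ap_c$ is defined and true in both facets. If we insert the \emph{formulas}
$d=\M_c\top$ and $t=p_c$ that name these sets, we obtain the two translations of
$K_ap_c$. Evaluating and translating are the same computation.

\paragraph*{Our results}
Theorem~\ref{main} is the embedding theorem in full, with distributed knowledge
and global atoms, for finitely many agents and possibly infinite complexes. Its
proof needs a single fact about complexes: $\M_a\top$ holds in exactly those
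facets where $a$ is alive. Corollaries~\ref{validity} and~\ref{pure} are the
consequences for validity and purity drawn in \cite{DKR}. The first also involves
non-maximal faces, for which Lemma~\ref{faces} replaces three inductive lemmas of
\cite{DKR}. The results are those of \cite{DKR}, and our contribution is the
shorter proofs.

\paragraph*{Overview}
Sections~\ref{sec:three} and~\ref{sec:two} recall the semantics.
Section~\ref{sec:trans} proves the embedding and its corollaries.
Section~\ref{sec:disc} compares the proofs with the original ones.

\section{Three-valued epistemic semantics}\label{sec:three}

We work in the setting of \cite{DKR}. Fix a finite set $A$ of at least two agents
and pairwise disjoint countable sets $P_a$ of \emph{local atoms} for $a\in A$.
Each $a\in A$ also serves as a \emph{global atom}, read `$a$ is alive'.

\begin{definition}[Language]
The language $\LL$ is given by
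\[
\phi::=a\mid p_a\mid\neg\phi\mid(\phi\land\phi)\mid\N_B\phi
\qquad(a\in A,\ p_a\in P_a,\ B\subseteq A).
\]
The connectives $\lor$ and $\to$ are the usual abbreviations, $\M_a$ stands for
$\N_{\{a\}}$, and $\top$ stands for $p\lor\neg p$ with a fixed local atom $p$.
\end{definition}

\begin{definition}[Simplicial model]
A \emph{simplicial model} $\C=(C,\chi,\ell)$ consists of
\begin{itemize}
\item a non-empty family $C$ of non-empty finite sets, called \emph{faces}, that
is closed under non-empty subsets (the elements of faces are \emph{vertices});
\item a map $\chi$ from vertices to $A$ that is injective on each face;
\item a set $\ell(v)\subseteq P_{\chi(v)}$ for each vertex $v$.
\end{itemize}
Put $\ell(X)=\bigcup_{v\in X}\ell(v)$, and write $X\sim_B Y$ if
$B\subseteq\chi(X\cap Y)$. The maximal faces are called \emph{facets} and form
the set $\FF$. The model is \emph{pure} if $\chi(X)=A$ for all $X\in\FF$.
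\end{definition}

Faces have at most $|A|$ vertices, so each is contained in a facet. We omit the
model from the notation when it is fixed.

\begin{definition}[Three-valued semantics]\label{def:three}
Let $S=\FF$ (the \emph{facet-semantics}) or $S=C$ (the \emph{face-semantics}).
For $X\in S$, \emph{definability} $\bowtie^S$ and \emph{truth} $\Vvdash^S$ are
given by the following table, in which $Y$ ranges over $S$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
\theta & X\bowtie^S\theta\text{ iff} & X\Vvdash^S\theta\text{ iff}\\ \hline
a & X\in\FF & X\in\FF\text{ and }a\in\chi(X)\\
p_a & a\in\chi(X) & p_a\in\ell(X)\\
\neg\phi & X\bowtie^S\phi & X\bowtie^S\phi\text{ and not }X\Vvdash^S\phi\\
\phi\land\psi & X\bowtie^S\phi\text{ and }X\bowtie^S\psi
 & X\Vvdash^S\phi\text{ and }X\Vvdash^S\psi\\
\N_B\phi & Y\bowtie^S\phi\text{ for some }Y\sim_B X
 & Y\Vvdash^S\phi\text{ for some }Y\sim_B X
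\end{array}
\]
In either semantics, $\phi$ is \emph{valid} if $X\bowtie^S\phi$ implies
$X\Vvdash^S\phi$ for all models and all $X\in S$.
\end{definition}

\paragraph*{Comparing faces with facets}
The rest of this section is needed only for Corollary~\ref{validity}, not for the
embedding theorem. Let $v_X(\phi)\in\{0,1\}^2$ record whether $X\bowtie^C\phi$
and whether $X\Vvdash^C\phi$. For a facet $Y$, let $w_Y(\phi)$ record the same two
bits in the facet-semantics. Write $\mathbf0=(0,0)$.

\begin{lemma}\label{faces}
Let $\phi\in\LL$, and let $X$ be a face contained in a facet $Y$. Then
$v_X(\phi)=w_Y(\phi)$, or else $X\ne Y$ and $v_X(\phi)=\mathbf0$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $X$ and $Y$ at once.

\emph{Atoms.} If $X=Y$, the clauses coincide. Otherwise $X$ is not a facet, so
$v_X(a)=\mathbf0$. As for $p_a$, either $X$ has no $a$-vertex and
$v_X(p_a)=\mathbf0$, or $X$ contains the unique $a$-vertex of $Y$ and
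$v_X(p_a)=w_Y(p_a)$.

\emph{Negation and conjunction.} Both semantics compute the value by the same
functions, $(d,t)\mapsto(d,d(1-t))$ and $((d,t),(d',t'))\mapsto(dd',tt')$. So the
values agree if those of the arguments do. If not, then $X\ne Y$ and some argument
has value $\mathbf0$ in $X$, which makes the result $\mathbf0$.

\emph{Modalities.} Take maxima coordinatewise, with $\max\varnothing=\mathbf0$.
Each face $Z\sim_B X$ lies in a facet $Z'\sim_B X$, and
$v_Z(\phi)\le w_{Z'}(\phi)=v_{Z'}(\phi)$ by the induction hypothesis. Hence
\[
v_X(\N_B\phi)=\max\{v_Z(\phi)\mid Z\in C,\ Z\sim_B X\}
=\max\{w_Z(\phi)\mid Z\in\FF,\ Z\sim_B X\}.
\]
If $X=Y$ or $B\subseteq\chi(X)$, then $X$ and $Y$ have the same vertices with
colors in $B$. They then have the same $\sim_B$-neighbors, and the last maximum is
$w_Y(\N_B\phi)$. Otherwise $X\ne Y$ and $X$ has no $\sim_B$-neighbor, so the
maximum is $\mathbf0$.
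\end{proof}

\section{Two-valued epistemic semantics}\label{sec:two}

By an \emph{algebra} we mean any set with a binary operation $\land$ and unary
operations $\neg$ and $\N_B$ for $B\subseteq A$. No laws are required. A
\emph{homomorphism} is a map that preserves these operations. The language $\LL$
is an algebra. Two homomorphisms from $\LL$ to an algebra that agree on atoms are
equal, because the set on which they agree is closed under the connectives.

Given a model, the power set $2^\FF$ is an algebra under intersection, complement,
and
\[
\N_BU=\{X\in\FF\mid X\sim_B Y\text{ for some }Y\in U\}.
\]
In these terms, the two-valued semantics of \cite[Definition~12]{DKR}, which has
the classical clauses for the connectives, reads as follows.

\begin{definition}[Two-valued facet-semantics]\label{def:two}
Let $h\colon\LL\to2^\FF$ be the homomorphism with
\[
h(a)=\{X\in\FF\mid a\in\chi(X)\},\qquad h(p_a)=\{X\in\FF\mid p_a\in\ell(X)\}.
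\]
Write $X\two\phi$ for $X\in h(\phi)$. A formula is \emph{valid} in this semantics
if it holds in all facets of all models.
\end{definition}

\section{Translating three values into two}\label{sec:trans}

\begin{definition}[Translations {\cite[Definition~17]{DKR}}]\label{def:trans}
For $\theta\in\LL$, the formulas $\theta^{\bowtie}$ and $\theta^\sharp$, which
contain no global atoms, are given by
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
\theta & \theta^{\bowtie} & \theta^\sharp\\ \hline
a & \top & \M_a\top\\
p_a & \M_a\top & p_a\\
\neg\phi & \phi^{\bowtie} & \phi^{\bowtie}\land\neg\phi^\sharp\\
\phi\land\psi & \phi^{\bowtie}\land\psi^{\bowtie} & \phi^\sharp\land\psi^\sharp\\
\N_B\phi & \N_B\phi^{\bowtie} & \N_B\phi^\sharp
\end{array}
\]
\end{definition}

In the truth clauses for negation, here and in Definition~\ref{def:three},
\cite{DKR} refers to the definability of $\neg\phi$. By definition, this is the
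definability of $\phi$.

\begin{theorem}[{\cite[Theorem~18]{DKR}}]\label{main}
In every simplicial model, for all facets $X$ and all $\phi\in\LL$,
\[
X\bowtie^\FF\phi\iff X\two\phi^{\bowtie}
\qquad\text{and}\qquad
X\Vvdash^\FF\phi\iff X\two\phi^\sharp.
\]
\end{theorem}

\begin{proof}
For an algebra $M$, let $M^*$ be the algebra on $M\times M$ in which $\land$ and
$\N_B$ act coordinatewise and $\neg(d,t)=(d,\,d\land\neg t)$. The last three rows
of the tables in Definitions~\ref{def:trans} and~\ref{def:three} say exactly that
\[
\tau(\phi)=(\phi^{\bowtie},\phi^\sharp)
\qquad\text{and}\qquad
\sigma(\phi)=\bigl(\{X\in\FF\mid X\bowtie^\FF\phi\},\
\{X\in\FF\mid X\Vvdash^\FF\phi\}\bigr)
\]
are homomorphisms from $\LL$ to $\LL^*$ and to $(2^\FF)^*$ respectively. The map
$h^*(d,t)=(h(d),h(t))$ is a homomorphism $\LL^*\to(2^\FF)^*$, since the operations
on pairs are composed of operations that $h$ preserves. The theorem asserts that
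$h^*\circ\tau=\sigma$, so it suffices to check atoms.

We have $h(\top)=\FF$. Also $h(\M_a\top)=h(a)$, because $X\sim_{\{a\}}Y$ implies
$a\in\chi(X)$, which in turn implies $X\sim_{\{a\}}X$. Therefore
\[
h^*(\tau(a))=(\FF,h(a))=\sigma(a),\qquad
h^*(\tau(p_a))=(h(a),h(p_a))=\sigma(p_a).\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem~10 and Corollary~19]{DKR}}]\label{validity}
For $\phi\in\LL$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is valid in the three-valued face-semantics;
\item $\phi$ is valid in the three-valued facet-semantics;
\item $\phi^{\bowtie}\to\phi^\sharp$ is valid in the two-valued facet-semantics.
\end{enumerate}
\end{corollary}

\begin{proof}
Three-valued validity means that the value $(1,0)$ is never taken. By
Lemma~\ref{faces}, in each model the set of non-zero values taken by $\phi$ is the
same for both semantics. So 1 and 2 are equivalent. By Theorem~\ref{main}, so are
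2 and 3.
\end{proof}

\begin{corollary}[{\cite[Corollary~20 and Theorem~21]{DKR}}]\label{pure}
A simplicial model is pure iff\/ $\Vvdash^\FF$ and $\two$ agree on all its facets
and all formulas of $\LL$. In that case, every formula is defined in every facet.
\end{corollary}

\begin{proof}
In a pure model $\N_B\FF=\FF$ for all $B$, so $\phi\mapsto(\FF,h(\phi))$ is a
homomorphism $\LL\to(2^\FF)^*$. Since $h(a)=\FF$ for all $a$, it agrees with
$\sigma$ on atoms and hence equals $\sigma$. Conversely, if $a\notin\chi(X)$ for a
facet $X$, then $X$ has no $\sim_{\{a\}}$-neighbor. Thus $X\two\neg\M_a a$, whereas
$X\Vvdash^\FF\neg\M_a a$ fails because $\M_a a$ is undefined in $X$.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

The original proof of Theorem~\ref{main} is a mutual induction with ten
equivalences to establish, two for each clause of the grammar. Six of them concern
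connectives. Here those six are replaced by one observation: a homomorphism
$M\to N$ induces a homomorphism $M^*\to N^*$. This uses no Boolean or modal law,
and it would hold for any other terms defining the operations on pairs. Induction
remains only in the fact that homomorphisms agreeing on atoms are equal. What is
left to compute is $h(\M_a\top)=h(a)$, which is \cite[Lemma~15]{DKR}. Every proof
must establish this identity, since it is the truth half of the theorem for
$\phi=a$. The original argument is already elementary, so the gain lies in
removing its case analysis and explaining why all its cases succeed.

There is a further saving in the consequences. In \cite{DKR}, the passage from
faces to facets takes a three-part monotonicity lemma (Lemma~6, with some cases
referred to \cite{DK}) and two more inductions (Lemmas~8 and~9). Our
Lemma~\ref{faces} takes one induction. It retains only the comparison of a face
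with a facet containing it, as monotonicity between two non-maximal faces is not
needed. The result on pure models takes two further inductions in \cite{DKR} and
one comparison on atoms here. Altogether, six inductions on formulas are replaced
by one induction and two uses of the uniqueness of homomorphisms.

\end{document}
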